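\documentclass[12pt, letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\aff}{\mathbb{A}}
\newcommand{\Tan}{\mathbb{T}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calJ}{\mathcal{J}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\diag}{diag}

\title[Identifiable Rate Classes]{The Exact Number of Generically Identifiable Rate Classes for Five Reversible Phylogenetic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

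\begin{abstract}
Phylogenetic mixture models describe heterogeneity among the sites of a DNA sequence. Kagy and Sullivant proved generic identifiability for equivariant mixtures with up to about $2^{n/2}$ classes on $n$ leaves. We determine exactly how far the number of classes can be raised when the classes differ only in their rates. We treat every binary tree with $n\geq 4$ leaves under the Jukes-Cantor, Kimura 2-parameter, Kimura 3-parameter, reversible strand symmetric, and general time-reversible models. In each case the tree and the normalized numerical parameters are generically identifiable, among mixtures of $r$ rate classes, if and only if $r$ is at most an explicit function of $n$. For Jukes-Cantor this function is $\lfloor (F_{2n-1}-1)/2\rfloor-n+2$, where $F_j$ is the $j$th Fibonacci number. This is about $n$ times the number of classes that a dimension count allows in an unconstrained mixture on the same tree. The main tool is Ax's theorem on the transcendence of exponentials.
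\end{abstract}

\maketitle

\section{Introduction}

A phylogenetic model describes the evolution of one site of a DNA sequence by a Markov process on a tree. Only the states at the leaves are observed. The model is \emph{identifiable} if their joint distribution determines the tree and the numerical parameters, and \emph{generically identifiable} if this holds outside a set of parameters of measure zero.

Since sites do not all evolve alike, one usually divides them into $r$ hidden classes and observes a mixture. In an unconstrained mixture, each class has its own transition matrix on each edge. In a \emph{rate mixture}, the classes share a tree, its edge lengths and a rate matrix, and each class runs at its own speed. When the $r$ rates and their weights are unknown, this is the FreeRate model \cite{Yang,Soubrier}, which is widely used in data analysis. A basic question for either kind of mixture is how large $r$ can be before identifiability is lost.

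Rhodes and Sullivant \cite{RS} used Kruskal's theorem to prove generic identifiability of general Markov mixtures with exponentially many classes. Kagy and Sullivant \cite{KS} extended the method to the Jukes-Cantor (JC), Kimura 2-parameter (K2P), Kimura 3-parameter (K3P) and strand symmetric models. Their Corollary 2.6 allows $r\leq 2^k-k$ classes when the trees share a vertex at which two branches have at least $k$ leaves each, so that $n\geq 2k+1$. They suggest that the bound can be raised. There is a ceiling on any such improvement, as observed by Casanellas, Fern\'andez-S\'anchez and Kedzierska \cite{CFK}. If the distributions span a space of dimension $N$ and each class has $d$ parameters, counting its weight, then an identifiable unconstrained mixture has $r\leq N/d$.

Fast and slow sites are the first example of classes given in \cite{KS}. For JC, K2P and K3P, rate mixtures are Zariski dense among the unconstrained mixtures on the same tree (Corollary \ref{cor:dense}), so generic results like those of \cite{KS} apply to them. Several other results address rates directly. The tree is generically identifiable with fewer classes than states \cite{AR}. It can fail to be identifiable if the rate distribution is arbitrary \cite{SSH}, although it is identifiable for sufficiently large trees under regularity assumptions \cite{MR}. Identifiability is also known for Gamma distributed rates \cite{AAR}. We are not aware of an earlier determination of the largest identifiable number of rate classes.

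The goal of this paper is to find that number, for every $n\geq4$ and for the time-reversible, continuous-time forms of all five models in \cite{KS}. It is $N/2-n+O(1)$, far above the ceiling $N/d$. For JC on ten leaves, the bound in \cite{KS} is at most $12$ and the ceiling is $232$. We prove that $2082$ rate classes are generically identifiable and that $2083$ are not. On four leaves, four JC rate classes are generically identifiable and five are not.

Above the ceiling, the distribution has infinitely many unconstrained decompositions, so Kruskal's theorem cannot recover the classes. Nor is there a polynomial equation in the transition probabilities that singles out the decomposition with proportional edge lengths. We use Ax's theorem \cite{Ax} instead. The way we compare two fields with it is modeled on the predimension calculations for exponential fields \cite{Zilber}. Am\'endola and Rodriguez \cite{AmR} have applied Ax's theorem to a different question about mixtures, the finiteness of the set of modes. We also borrow trisecant arguments and tangential projection from the theory of secant varieties; see \cite{MM} and its references.

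The paper is organized as follows. Section \ref{sec:main} states the results. Sections \ref{sec:trees} and \ref{sec:fourier} give background on reversible models and compute $N$, and Section \ref{sec:ax} introduces Ax's theorem. Section \ref{sec:general} proves a general identifiability theorem under one hypothesis, which is verified for the five models in Section \ref{sec:twopoint}. Section \ref{sec:boundary} constructs non-identifiable mixtures in the one case where the dimension count is inconclusive, and completes the proofs.

\section{Definitions and Statement of the Results}\label{sec:main}

All trees are unrooted and binary, with leaf set $[n]$ and $n\geq 4$. The edge set $E$ of a tree has $2n-3$ elements. All rate matrices are reversible with positive off-diagonal entries, and the process starts from its stationary distribution. We group rate matrices according to their eigenspaces.

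\begin{definition}
A \emph{frame} on $\kappa\geq2$ states is a positive probability vector $p\in\rr^\kappa$ together with a decomposition $\rr^\kappa=V_0\oplus V_1\oplus\dots\oplus V_m$ into nonzero subspaces. We require that $V_0$ consists of the constant vectors and that the decomposition is orthogonal for the inner product $\sum_s p_sf(s)g(s)$. Let $\Pi_a$ be the projection onto $V_a$, and put
\[
Q(\lambda)=-\sum_{a=1}^m\lambda_a\Pi_a .
\]
Let $\Lambda$ be the set of $\lambda\in\rr^m$ for which $Q(\lambda)$ has positive off-diagonal entries.
\end{definition}

The set $\Lambda$ is an open convex cone in $\rr^m_{>0}$ containing $(1,\dots,1)$. Each of JC, K2P and K3P consists of the matrices $Q(\lambda)$, $\lambda\in\Lambda$, of a single frame, with $m=1,2,3$ respectively. The general time-reversible model (GTR) consists of all our rate matrices on $\{A,C,G,T\}$. The reversible strand symmetric model (SSM) consists of those invariant under the permutation $(AT)(CG)$. These last two models are unions over families of frames with $m=3$. All these frames are described in Section \ref{sec:fourier}.

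Fix a frame and a tree $T$. For $\xi\in\rr^{E\times m}$, let $P_T(\xi)\in(\rr^\kappa)^{\otimes n}$ be the leaf tensor of the Markov model with root distribution $p$ and edge matrices
\[
M_e=\Pi_0+\sum_{a=1}^m \exp(-\xi_{ea})\Pi_a .
\]
It does not depend on the root, and its entries sum to $1$. If $\xi=t\otimes\lambda$, then $M_e=\exp(t_eQ(\lambda))$.

\begin{definition}
The \emph{$r$-class rate mixture} on $T$ is parametrized by
\[
\psi_T(t,\lambda,\rho,\pi)=\sum_{i=1}^r\pi_iP_T(\rho_i\,t\otimes\lambda).
\]
Its parameter space $\Theta_T$ consists of the edge lengths $t\in\rr^E_{>0}$ with $\sum t_e=1$, the vectors $\lambda\in\Lambda$ with $\sum\lambda_a=1$, the rates $\rho\in\rr^r_{>0}$, and the weights $\pi\in\rr^r_{>0}$.
\end{definition}

The two normalizations remove the trivial rescalings. We do not impose $\sum\pi_i=1$. This makes no difference to identifiability, since $\psi_T$ is linear in $\pi$ and its entries sum to $\sum \pi_i$. The dimension of $\Theta_T$ is
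\[
D=2r+2n+m-5 .
\]

\begin{definition}
A parameter $\theta\in\Theta_T$ is \emph{identifiable} if, for every tree $T'$ and every $\theta'\in\Theta_{T'}$, the equality $\psi_{T'}(\theta')=\psi_T(\theta)$ implies that $T'=T$ and that $\theta'$ is obtained from $\theta$ by permuting the classes. The mixture on $T$ is \emph{generically identifiable} if almost every $\theta$ is identifiable. For SSM and GTR we use the same definition, with $\lambda$ replaced by an unknown rate matrix of trace $-1$ in the model.
\end{definition}

Rates may coincide, so the competitors $\theta'$ include all mixtures with fewer classes. The non-identifiable set is definable in the real exponential field. By o-minimality \cite{Wilkie}, it has measure zero exactly when it has lower dimension.

Let $L_T$ be the linear span of all the $P_T(\xi)$, and let $N=\dim L_T$. Let $\Tan_T(\xi)\subseteq L_T$ be the span of $P_T(\xi)$ and its first partial derivatives.

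\begin{definition}
A frame has the \emph{two-point property} on $T$ if $\Tan_T(\xi)\cap\Tan_T(\xi')=0$ for some $\xi,\xi'\in\rr^{E\times m}$.
\end{definition}

This says that unconstrained mixtures of just two classes have the expected dimension. Unlike the rank properties of \cite{KS}, it does not involve $r$.

\begin{theorem}\label{thm:general}
Suppose that a frame has the two-point property on $T$.
\begin{enumerate}
\item If $D<N$, then the $r$-class rate mixture on $T$ is generically identifiable.
\item If $D>N$, then almost every parameter lies in a fiber of $\psi_T$ of positive dimension.
\end{enumerate}
\end{theorem}

For the five DNA models we also settle the case $D=N$.

\begin{theorem}\label{thm:five}
Let $T$ be a binary tree with $n\geq4$ leaves, and let the model be JC, K2P, K3P, reversible SSM, or GTR. The $r$-class rate mixture on $T$ is generically identifiable if and only if
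\[
r\leq r^*:=\left\lfloor\frac{N-m}{2}\right\rfloor-n+2,
\]
where $m$ and $N$ are given in Table \ref{tab}.
\end{theorem}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|rrrr}
 & $m$ & $N$ & $n=4$ & $n=5$ & $n=6$ & $n=10$\\ \hline
JC & 1 & $F_{2n-1}$ & 4 & 13 & 40 & 2082\\
K2P & 2 & $\frac14\big((2+\sqrt2)^n+(2-\sqrt2)^n\big)$ & 14 & 54 & 193 & 26895\\
K3P & 3 & $4^{n-1}$ & 28 & 123 & 506 & 131062\\
SSM & 3 & $\frac12 4^n-n^2$ & 52 & 239 & 1000 & 262084\\
GTR & 3 & $4^n-3n^2$ & 100 & 470 & 1988 & 524128
\end{tabular}
\medskip
\caption{The values of $m$ and $N$, and some values of $r^*$. The Fibonacci numbers begin with $F_1=F_2=1$.}\label{tab}
\end{table}

These theorems compare rate mixtures with rate mixtures. The next statement shows that this restriction is necessary. Put $d=m(2n-3)+1$.

\begin{corollary}\label{cor:ceiling}
Let the model be JC, K2P or K3P, and let $N/d<r\leq r^*$. For almost every $\theta\in\Theta_T$, the tensor $\psi_T(\theta)$ has infinitely many representations as an unconstrained $r$-class mixture on $T$. Up to the order of the classes, exactly one of them is a rate mixture.
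\end{corollary}

\section{Reversible Models on Trees}\label{sec:trees}

In this section we collect the facts about one frame that we need, and prove that $\psi_T$ is generically an immersion when $D\leq N$. We omit the subscript $T$ when possible. We write $\partial_v$ for the derivative in the direction $v\in\rr^{E\times m}$, and $\langle\,\cdot\,\rangle$ for linear span. We will often use that a nonzero real analytic function on a connected manifold vanishes only on a set of measure zero.

A real function on the edges of a given binary tree is determined by its sums along the paths between leaves. If the function is positive, these sums also determine the tree \cite[Chapter 7]{SS}.

\begin{lemma}\label{lem:single}
For every $\xi$, the map $(c,v)\mapsto cP(\xi)+\partial_vP(\xi)$ is injective, so $\dim\Tan(\xi)=d$. If $\xi$ and $\xi'$ are positive and $P_T(\xi)=P_{T'}(\xi')$, then $T=T'$ and $\xi=\xi'$.
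\end{lemma}

\begin{proof}
Let $\xi_a(j,k)$ be the sum of the $\xi_{ea}$ along the path between leaves $j$ and $k$. The marginal of $P(\xi)$ on these leaves is
\[
\diag(p)\Big(\Pi_0+\sum_a e^{-\xi_a(j,k)}\Pi_a\Big).
\]
It determines the path sums, which gives the second claim. If $cP+\partial_vP=0$, then summing the entries gives $c=0$. The marginals then show that all path sums of $v$ vanish, so $v=0$.
\end{proof}

Set $\xi_{e0}=0$ and $\lambda_0=0$. Expanding the edge matrices gives
\[
P(\xi)=\sum_{h\in\{0,\dots,m\}^E}\exp\Big(-\sum_e\xi_{eh_e}\Big)R_h
\]
for constant tensors $R_h$, which span $L$. The bilinear forms $\sum_et_e\lambda_{h_e}$ are distinct. Call $(t,\lambda)$ \emph{separated} if they take distinct values, as they do almost everywhere. Given nonzero $t$ and $\lambda$, we use the notation
\begin{gather*}
\ell=t\otimes\lambda,\qquad \gamma(s)=P(s\ell),\qquad U=\rr^E\otimes\lambda+t\otimes\rr^m,\\
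S(\xi)=\langle P(\xi),\ \partial_vP(\xi): v\in U\rangle .
\end{gather*}
If $(t,\lambda)$ is separated, the curve $\gamma$ spans $L$. By Lemma \ref{lem:single}, the space $S(\xi)$ has dimension
\[
b:=2n-3+m=D-2(r-1).
\]

The next lemma is the classical fact that curves are not secant defective.

\begin{lemma}\label{lem:curve}
Let $\gamma$ be an analytic map from $\rr$ to a finite-dimensional space $L$. Let $W$ be a subspace such that $\gamma$ spans $L/W$. If $\dim W+2k\leq\dim L$, then for almost all $s_1,\dots,s_k$ the $2k$ vectors $\gamma(s_i),\gamma'(s_i)$ are independent modulo $W$.
\end{lemma}

\begin{proof}
It is enough to find one such tuple, and by induction we may assume $k=1$. Two independent linear forms on $L/W$ restrict to independent analytic functions along $\gamma$. Their Wronskian is not identically zero.
\end{proof}

The set $\Theta_T$ is open in the $D$-dimensional affine space $\aff$ defined by $\sum t_e=\sum\lambda_a=1$, and $\psi$ is analytic on all of $\aff$. Let $M=rm(2n-3)$. For $\theta\in\aff$ and $\boldsymbol\xi=(\xi_1,\dots,\xi_r)\in(\rr^{E\times m})^r=\rr^M$, put
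\[
z(\theta)=(\rho_1\ell,\dots,\rho_r\ell),\qquad
\Psi(\pi,\boldsymbol\xi)=\sum_i\pi_iP(\xi_i).
\]
Then $\psi(\theta)=\Psi(\pi,z(\theta))$. Let $H(\theta,\boldsymbol\xi)$ be the image of the linear map
\[
\delta\theta\longmapsto d\Psi_{(\pi,\boldsymbol\xi)}\big(\delta\pi,\,dz_\theta(\delta\theta)\big).
\]
It has dimension at most $D$, and $H(\theta,z(\theta))$ is the image of $d\psi_\theta$. Explicitly,
\begin{equation}\label{eq:H}
H(\theta,\boldsymbol\xi)=\big\langle P(\xi_i),\ \pi_i\partial_\ell P(\xi_i): i\in[r]\big\rangle
+\Big\{\sum_i\pi_i\rho_i\,\partial_vP(\xi_i): v\in U\Big\}.
\end{equation}
Here the normalized variations of $t$ and $\lambda$ give a complement of $\ell$ in $U$, and the vector with $v=\ell$ already lies in the first summand.

\begin{lemma}\label{lem:rank}
If $D\leq N$, then $d\psi$ has rank $D$ almost everywhere.
\end{lemma}

\begin{proof}
Take $(t,\lambda)$ separated and $\rho_1=1$. By Lemma \ref{lem:curve}, choose $\rho_2,\dots,\rho_r$ so that the vectors $\gamma(\rho_i),\gamma'(\rho_i)$ with $i\geq2$ are independent modulo $S(\ell)$. Let $\pi=(1,\epsilon,\dots,\epsilon)$ with $\epsilon>0$. By \eqref{eq:H}, the image of $d\psi$ contains these vectors, the vector $P(\ell)$, and a vector $\partial_vP(\ell)+O(\epsilon)$ for each $v\in U$. So the rank is $D$ for small $\epsilon$, and hence almost everywhere.
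\end{proof}

\section{Fourier Coordinates and the Span of the Model}\label{sec:fourier}

In this section we take $\kappa=4$ and compute $N$. Choose an orthonormal basis $\chi_0=\mathbf 1,\chi_1,\chi_2,\chi_3$ adapted to the frame. Let $x_{ea}$ be the eigenvalue of $M_e$ on $\chi_a$, so that $x_{e0}=1$ and
\[
M_e(s,s')=p_{s'}\sum_ax_{ea}\chi_a(s)\chi_a(s').
\]
Put $\nu_{aa'a''}=\sum_sp_s\chi_a(s)\chi_{a'}(s)\chi_{a''}(s)$. For a word $g\in\{0,1,2,3\}^n$, let $q_g$ be the linear form that pairs a tensor with $\chi_{g_1}\otimes\dots\otimes\chi_{g_n}$. Summing over the states at all vertices gives
\begin{equation}\label{eq:fourier}
q_g(P(\xi))=\sum_h\ \prod_o\nu_{h(o)}\prod_e x_{eh_e}.
\end{equation}
Here $h$ runs over the edge labelings that agree with $g$ on the pendant edges, $o$ runs over the internal vertices, and $h(o)$ is the triple of labels at $o$. Call $g$ \emph{active} if \eqref{eq:fourier} is not identically zero.

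Since $\nu_{0aa'}=\delta_{aa'}$, a labeling that contributes to \eqref{eq:fourier} vanishes outside the subtree spanned by the leaves with $g_j\neq0$. It is also constant along the unbranched paths of this subtree. In particular, \eqref{eq:fourier} has at most one term if $g$ has at most three nonzero letters.

For JC, K2P and K3P, the vector $p$ is uniform and, in the order $A,C,G,T$,
\[
\chi_1=(1,-1,-1,1),\quad \chi_2=(1,1,-1,-1),\quad \chi_3=(1,-1,1,-1).
\]
For K3P we have $V_a=\langle\chi_a\rangle$. For K2P we have $V_1=\langle\chi_3\rangle$ and $V_2=\langle\chi_1,\chi_2\rangle$, and for JC we have $V_1=\langle\chi_1,\chi_2,\chi_3\rangle$. Identify the four letters with $\zz_2\times\zz_2$, and call $g$ a \emph{flow} if its letters sum to $0$. A flow labels each edge $e$ by the sum $g_e$ of the letters on either side of $e$. For these three models the active words are the flows, and \eqref{eq:fourier} is the familiar monomial $\prod_ex_{eg_e}$ of \cite{ES}.

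For GTR, the pairs consisting of $p$ and a positively oriented basis $(\chi_a)$ form a connected analytic manifold. For SSM, we take $0<w<1$ and an angle $\alpha$, and set
\begin{gather*}
p=\tfrac12(w,1-w,1-w,w),\qquad \chi_1=\frac{(1-w,-w,-w,1-w)}{\sqrt{w(1-w)}},\\
\chi_2=f\cos\alpha+f'\sin\alpha,\qquad \chi_3=f\sin\alpha-f'\cos\alpha,
\end{gather*}
where $f=w^{-1/2}(1,0,0,-1)$ and $f'=(1-w)^{-1/2}(0,1,-1,0)$. In both families $V_a=\langle\chi_a\rangle$. Both contain the K3P frame, which has $w=1/2$ and $\alpha=\pi/4$.

\begin{lemma}\label{lem:N}
The dimension $N$ is given by Table \ref{tab} for JC, K2P and K3P, and for almost every frame of SSM or GTR. For all these frames, every flow is active.
\end{lemma}

\begin{proof}
The group-based counts go back to work on linear invariants \cite{SF,HP}, and we include a short derivation. In these cases $N$ is the number of distinct monomials. For K3P this is the number of flows, $4^{n-1}$.

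For JC and K2P, a monomial records on each edge the index of the space $V_a$ containing $\chi_{g_e}$. The allowed unordered triples at a vertex are $000,011,111$ for JC and $000,011,022,122$ for K2P. Every labeling with allowed triples lifts to a flow, by working outward from a leaf. For a subtree with $k$ leaves hanging from an edge, let $y_a$ count its labelings with index $a$ on that edge. All $y_a$ equal $1$ when $k=1$, and $N=\sum_ay_a$ when $k=n-1$. Joining two subtrees under JC gives
\[
y_0=y_0'y_0''+y_1'y_1'',\qquad y_1=y_0'y_1''+y_1'y_0''+y_1'y_1''.
\]
So $y_0+y_1\varphi=\varphi^{2k}$ whenever $\varphi^2=\varphi+1$. Hence $(y_0,y_1)=(F_{2k-1},F_{2k})$ and $N=F_{2n-1}$. Under K2P, induction gives $y_0=y_1$ and
\[
y_0=2y_0'y_0''+y_2'y_2'',\qquad y_2=2y_0'y_2''+2y_2'y_0''.
\]
So $2y_0\pm\sqrt2y_2=(2\pm\sqrt2)^k$, and $N=2y_0+y_2$ has the stated value. Note that this value is even.

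If $m=3$, different words involve disjoint sets of monomials, so $N$ is the number of active words. A word with at most two nonzero letters is active exactly when it is a flow. This excludes $3n+6\binom n2=3n^2$ words. Now let $g$ have $k\geq3$ nonzero letters. It is active for almost every frame as soon as
\[
q_g(P(0))=\sum_sp_s\prod_j\chi_{g_j}(s)
\]
is nonzero for one frame in the family.

For GTR, let $p_A=\epsilon$ and let the other three probabilities be equal. Since $\sum_{a=0}^3\chi_a(s)^2=1/p_s$, we can rotate the basis so that $\chi_a(A)^2=(1-\epsilon)/(3\epsilon)$ for $a=1,2,3$. As $\epsilon\to0$, the term $s=A$ has order $\epsilon^{1-k/2}$, while the other terms are bounded. So $g$ is active for almost every frame.

For SSM, symmetry makes $g$ inactive unless it has an even number of letters in $\{2,3\}$. There are $4^n/2$ words with an even number, of which $n+n(n-1)$ were excluded above. For those with $k\geq3$, let $\alpha=\pi/4$ and $w\to0$. The terms $s=A$ and $s=T$ are equal and have order $w^{1-k/2}$, and the other two are bounded. This gives the stated $N$. In both families, the active words just described include all flows.
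\end{proof}

\section{Exponentials and Ax's Theorem}\label{sec:ax}

This section introduces the tool that takes the place of Kruskal's theorem. Let $O\subseteq\rr^D$ be open and connected, with coordinates $\theta_1,\dots,\theta_D$. We work in the fraction field of the ring of real analytic functions on $O$. The partial derivatives act on this field, and their common field of constants is $\rr$. Transcendence degrees are over $\rr$. In this setting, Ax's result reads as follows.

\begin{theorem}[{\cite[Theorem 3]{Ax}}]\label{thm:ax}
Let $f=(f_1,\dots,f_s)$ be analytic functions on $O$ that are linearly independent over $\qq$ modulo constants. Then
\[
\trdeg\rr(f_1,\dots,f_s,e^{f_1},\dots,e^{f_s})\geq s+\rank\left(\partial f_i/\partial\theta_j\right).
\]
\end{theorem}

\begin{corollary}\label{cor:ax}
Under the same hypothesis, $\trdeg\rr(\theta,f,e^f)\geq s+D$.
\end{corollary}

\begin{proof}
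Append coordinates $\theta_j$, $j\in J$, to $f$ to get a basis of the $\qq$-span of $f$ and $\theta$ modulo constants. The extended list has Jacobian rank $D$, so Theorem \ref{thm:ax} gives the bound $s+\#J+D$. Removing the generators $e^{\theta_j}$ lowers the transcendence degree by at most $\#J$.
\end{proof}

The $M$ coordinates $\rho_it_e\lambda_a$ of $z$ are linearly independent modulo constants on every open subset of $\aff$. Indeed, a trilinear form that is constant on $\aff$ is zero there, by setting $\rho=0$, and is then zero everywhere by homogeneity. Since $z$ is a polynomial in $\theta$, we obtain the following.

\begin{corollary}\label{cor:dense}
On any connected open subset of $\aff$, the $D$ coordinates of $\theta$ and the $M$ coordinates of $e^{z(\theta)}$ are algebraically independent over $\rr$.
\end{corollary}

\section{A General Theorem on Rate Mixtures}\label{sec:general}

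We now prove Theorem \ref{thm:general}. If generic identifiability fails, then locally there is a second parameter $\theta'$ that depends analytically on $\theta$. Ax's theorem will force $z(\theta')$ to be an affine function of $z(\theta)$. A trisecant argument will then show that this function only permutes the classes.

\begin{definition}
A \emph{local equivalence} is an analytic local diffeomorphism $\Phi:O\to\Theta_{T'}$ with $\psi_{T'}\circ\Phi=\psi_T$, where $O\subseteq\Theta_T$ is a nonempty connected open set on which $d\psi_T$ has rank $D$. It is \emph{trivial} at $\theta$ if $T'=T$ and $\Phi(\theta)$ is obtained from $\theta$ by permuting classes.
\end{definition}

\begin{lemma}\label{lem:local}
If $D\leq N$ and the mixture on $T$ is not generically identifiable, then there is a local equivalence that is nowhere trivial.
\end{lemma}

\begin{proof}
Call a parameter regular if the differential there has rank $D$. Almost every point of $\Theta_T$ is regular by Lemma \ref{lem:rank}. For each $T'$, the image of the nonregular points of $\Theta_{T'}$ has $D$-dimensional Hausdorff measure zero, by the area formula \cite[3.2.3]{Federer}. Its preimage in the regular part of $\Theta_T$ therefore has measure zero. So the regular points that have a regular competitor, other than a permutation of themselves, do not form a null set.

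In the regular part of each parameter space, choose a countable base of balls on which the parametrization is an embedding. By countability, there are two such balls $O_1\subseteq\Theta_T$ and $O_2\subseteq\Theta_{T'}$ with the following properties. Either $T'\neq T$, or $O_2$ is disjoint from every permutation of $O_1$. Moreover, the set
\[
X=\{\theta\in O_1:\psi_T(\theta)\in\psi_{T'}(O_2)\}
\]
has positive measure. Let $\theta_0\in X$ be a density point. Near $\psi_T(\theta_0)$, the submanifold $\psi_{T'}(O_2)$ is defined by analytic equations. Their pullbacks vanish on a subset of positive measure of a small ball $O$ about $\theta_0$, and hence on all of $O$. Take $\Phi=(\psi_{T'}|_{O_2})^{-1}\circ\psi_T$ on $O$.
\end{proof}

The next lemma says that no fixed direction in $\rr^M$ stays tangent to the rate mixture. This is where the strict inequality $D<N$ is needed.

\begin{lemma}\label{lem:direction}
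Assume the two-point property, $r\geq2$ and $D<N$. For every nonzero $u=(u_1,\dots,u_r)\in\rr^M$, there is a point $(\theta,\boldsymbol\xi)\in\aff\times\rr^M$ at which
\[
H(\theta,\boldsymbol\xi)+\Big\langle\sum_i\pi_i\partial_{u_i}P(\xi_i)\Big\rangle
\]
has dimension $D+1$.
\end{lemma}

\begin{proof}
After relabeling the classes, $u_2\neq0$. Choose a separated pair $(t,\lambda)$ with $\ell$ not proportional to $u_2$. Choose $\xi_1,\xi_2$ with $\Tan(\xi_1)\cap\Tan(\xi_2)=0$. By Lemma \ref{lem:single}, the space
\[
W=S(\xi_1)+\langle P(\xi_2),\ \partial_\ell P(\xi_2),\ \partial_{u_2}P(\xi_2)\rangle
\]
has dimension $b+3$. We have $b+3+2(r-2)=D+1\leq N$. So Lemma \ref{lem:curve} gives points $\xi_i=s_i\ell$, for $3\leq i\leq r$, such that the vectors $P(\xi_i),\partial_\ell P(\xi_i)$ are independent modulo $W$.

Take $\rho=(1,0,\dots,0)$. Let $\pi_2=1$, and let every other weight be $\epsilon>0$. By \eqref{eq:H},
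\[
H(\theta,\boldsymbol\xi)=S(\xi_1)+\langle P(\xi_i),\ \partial_\ell P(\xi_i):i\geq2\rangle.
\]
This space has dimension $D$, does not depend on $\epsilon$, and does not contain $\partial_{u_2}P(\xi_2)$. The additional vector is $\partial_{u_2}P(\xi_2)+O(\epsilon)$, so any small $\epsilon$ works.
\end{proof}

\begin{lemma}\label{lem:affine}
Assume the two-point property, $r\geq2$ and $D<N$. If $\Phi$ is a local equivalence, then $z(\Phi(\theta))=Rz(\theta)+c$ for a rational matrix $R$ and a constant vector $c$.
\end{lemma}

\begin{proof}
Regard $\theta'=\Phi(\theta)$, $z=z(\theta)$ and $z'=z(\theta')$ as functions on $O$. The fields
\[
K=\rr(\theta,e^z),\qquad K'=\rr(\theta',e^{z'})
\]
each have transcendence degree at most $D+M$. Let $Z$ and $Z'$ be the $\qq$-spans of the coordinates of $z$ and $z'$, modulo constants. Both have dimension $M$, since $\Phi$ is open. Let $k=\dim(Z\cap Z')$. We must show that $k=M$.

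Corollary \ref{cor:ax}, applied to a basis of $Z+Z'$ chosen from the coordinates of $z$ and $z'$, gives
\[
\trdeg KK'\geq 2M-k+D .
\]
By clearing denominators, we can write a basis of $Z\cap Z'$ as
\[
y=Yz=Y'z'+\text{constant},
\]
where $Y$ and $Y'$ are integer $k\times M$ matrices of rank $k$. The coordinates of $y$ and $e^y$ lie in both $K$ and $K'$. So do the coordinates of $\psi_T(\theta)=\psi_{T'}(\theta')$. Let $K_0=\rr(\psi_T,y,e^y)\subseteq K\cap K'$. Then
\begin{equation}\label{eq:K0}
\trdeg K_0\leq\trdeg K+\trdeg K'-\trdeg KK'\leq D+k .
\end{equation}

We next bound $\trdeg K_0$ from below. By Corollary \ref{cor:dense}, the substitution $e^z\mapsto e^{\boldsymbol\xi}$ identifies $K$ with $\rr(\theta,e^{\boldsymbol\xi})$, where $\boldsymbol\xi$ is now a variable independent of $\theta$. The generators of $K_0$ become $\Psi(\pi,\boldsymbol\xi)$, $Yz(\theta)$ and $e^{Y\boldsymbol\xi}$. Functions with independent differentials at one point are algebraically independent. Hence $\trdeg K_0$ is at least the rank, at any point of $\aff\times\rr^M$, of the differential of
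\begin{equation}\label{eq:map}
(\theta,\boldsymbol\xi)\longmapsto\big(\Psi(\pi,\boldsymbol\xi),\ Y\boldsymbol\xi-Yz(\theta)\big).
\end{equation}

Suppose that $k<M$. Choose a nonzero $u\in\ker Y$, and take the point given by Lemma \ref{lem:direction}. The differential of the second component of \eqref{eq:map} has rank $k$. Its kernel contains all vectors $(\delta\theta,\,dz_\theta(\delta\theta)+su)$ with $s\in\rr$. On these vectors, the differential of the first component has rank $D+1$. So $\trdeg K_0\geq D+k+1$, contrary to \eqref{eq:K0}.
\end{proof}

\begin{lemma}\label{lem:trivial}
Assume the two-point property, $r\geq2$ and $D<N$. Then every local equivalence is trivial at every point.
\end{lemma}

\begin{proof}
Write $z=(z_1,\dots,z_r)$ and $z'=(z_1',\dots,z_r')$. By Lemma \ref{lem:affine}, we have $z_j'=\eta_j(z)$ for affine maps $\eta_j$ with rational linear parts. In particular, $z'$ does not depend on $\pi$. Differentiating $\psi_T=\psi_{T'}\circ\Phi$ with respect to $\pi_i$ gives
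\[
P_T(z_i)=\sum_j\frac{\partial\pi_j'}{\partial\pi_i}P_{T'}(z_j').
\]
The $P_T(z_i)$ are independent because $d\psi_T$ has rank $D$. So the $P_T(z_i)$ and the $P_{T'}(z_j')$ are two bases of the same space.

Fix $j$, and consider the minors of size $r+1$ of the matrix with columns
\[
P_T(\xi_1),\ \dots,\ P_T(\xi_r),\ P_{T'}(\eta_j(\boldsymbol\xi)).
\]
They are Laurent polynomials in the coordinates of $e^{\boldsymbol\xi/a}$, for some positive integer $a$. They vanish at $\boldsymbol\xi=z(\theta)$ for all $\theta\in O$, so they vanish identically by Corollary \ref{cor:dense}. Let $\Omega\subseteq\rr^M$ be the open set where the $P_T(\xi_i)$ are independent. On $\Omega$ we have
\begin{equation}\label{eq:trisecant}
P_{T'}(\eta_j(\boldsymbol\xi))=\sum_ic_i(\boldsymbol\xi)P_T(\xi_i)
\end{equation}
with analytic coefficients that sum to $1$.

We claim that only one coefficient is nonzero at each point of $\Omega$. Otherwise, after relabeling, $c_1c_2\neq0$ on a nonempty open set. Let $W=\langle P_T(\xi_1),\dots,P_T(\xi_r)\rangle$. Differentiating \eqref{eq:trisecant} with respect to $\xi_1$ and $\xi_2$ shows that, on this set,
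\[
\Tan_T(\xi_1)+\Tan_T(\xi_2)+W\subseteq\Tan_{T'}(\eta_j(\boldsymbol\xi))+W .
\]
The right side has dimension at most $d+r-1$, because its two summands share the vector \eqref{eq:trisecant}. By the two-point property, the left side has dimension $\min(N,2d+r-2)$ for almost every $\boldsymbol\xi$. Since $N\geq2d$, $N\geq2r$ and $d\geq2$, this is at least $d+r$. The contradiction proves the claim.

Now $z(O)\subseteq\Omega$. So at each $\theta\in O$ the two bases above agree up to a permutation, and the weights agree under the same permutation. Lemma \ref{lem:single} gives $T'=T$ and shows that the $z_j'$ are the permuted $z_i$. Under our normalizations, $z_i=\rho_i\,t\otimes\lambda$ determines $\rho_i$, $t$ and $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Part (1) follows from Lemma \ref{lem:single} if $r=1$, and from Lemmas \ref{lem:local} and \ref{lem:trivial} if $r\geq2$. For part (2), the rank of $d\psi_T$ is at most $N<D$, and it attains its maximum on an open set of full measure. The constant rank theorem applies on that set.
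\end{proof}

\section{The Two-Point Property}\label{sec:twopoint}

Following the strategy of \cite{KS}, we verify the hypothesis for all five models at once by working at Jukes-Cantor parameters. The degeneration below is an instance of Draisma's tropical method \cite{Draisma}, which was applied to group-based mixtures in \cite{APRS,Banos}. For JC and K2P on four leaves, the result is already in \cite{APRS}.

\begin{lemma}\label{lem:twopoint}
The two-point property holds on $T$ for JC, K2P and K3P, and for almost every frame of SSM or GTR.
\end{lemma}

\begin{proof}
We first work in the K3P frame. Call a function on flows \emph{affine} if it has the form $\alpha(g)=\alpha_0+\sum_e\alpha_e(g_e)$ with $\alpha_e(0)=0$. In Fourier coordinates, $\Tan(\xi)$ consists of the products of $q_g(P(\xi))$ with affine functions. We show that $\Tan(0)\cap\Tan(\xi)=0$ for almost every JC point $\xi$, meaning a point with $\xi_{e1}=\xi_{e2}=\xi_{e3}$ for all $e$.

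Suppose first that $T$ is the quartet $12|34$, with internal edge $5$. It suffices to find one JC point. Put $x_{ea}=x$ for all $e$ and all $a\neq0$, and let $|g|$ be the number of edges with $g_e\neq0$. If the intersection is nonzero for every $x>0$, then there are affine functions $\alpha,\beta$, depending on $x$, with
\[
\alpha(g)=x^{|g|-7/2}\beta(g)\quad\text{for all flows }g.
\]
Scale their joint coefficient vector to have norm $1$, and take a subsequential limit as $x\to0$. In the limit, $\beta(g)=0$ whenever $|g|\leq3$, and $\alpha(g)=0$ whenever $|g|\geq4$.

The zero flow and the flows along paths show that $\beta_0$ and all path sums of the $\beta_e(a)$ vanish. So all coefficients of $\beta$ are zero. For $\alpha$, let $a,a',a''$ be the three nonzero letters in any order.
\begin{itemize}
\item The flows $(a,a',a'',0)$ and $(a,a',0,a'')$ give $\alpha_3=\alpha_4$. By symmetry, $\alpha_1=\alpha_2$.
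\item The flows $(a,a,a,a)$ and $(a,a,a',a')$ show that $\alpha_1$ and $\alpha_3$ take constant values $c_1$ and $c_3$ on the nonzero letters, with $\alpha_0+2c_1+2c_3=0$.
\item The flows $(a,a',a,a')$ then give $\alpha_5=0$.
\item The flow $(a,a',a'',0)$ now gives $c_3=0$. By symmetry $c_1=0$, and so $\alpha_0=0$.
\end{itemize}
This contradicts the normalization.

For general $T$, the five edges of an induced quartet correspond to edge-disjoint paths in $T$. So almost every JC point of $T$ induces, on every quartet, a point for which the conclusion holds. Let $\alpha$ lie in $\Tan(0)\cap\Tan(\xi)$. Restricting to the flows supported on a quartet shows that $\alpha_0=0$ and that the $\alpha_e(a)$ sum to zero along each of the five paths. Hence all path sums between leaves vanish, and $\alpha=0$.

At JC points, the spaces $\Tan$ for JC and K2P are subspaces of those for K3P, so these models have the property as well. For SSM and GTR, the property at the two chosen points follows from the nonvanishing of a minor of size $2d$. This minor is analytic on the connected family of frames, and can be chosen nonzero at the K3P frame.
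\end{proof}

\section{The Boundary Case}\label{sec:boundary}

In this section we assume $D=N$ and construct an open set of non-identifiable parameters. By Lemma \ref{lem:rank}, the map $\psi$ is then a local diffeomorphism into $L$ almost everywhere, so no dimension count can produce such a set. Instead we show that $\psi$ folds over itself.

For K2P, $D$ is odd and $N$ is even, so this case does not arise. It does not arise for JC with $n=4$ either. We therefore fix the JC frame with $n\geq5$, the K3P frame, or a frame of SSM or GTR satisfying Lemmas \ref{lem:N} and \ref{lem:twopoint}. Since $N\geq 2d>b$, we have $r\geq2$.

\begin{lemma}\label{lem:fold}
Let $\zeta$ be a parameter of the $(r-1)$-class mixture on $T$, with curve $\gamma$. Suppose that the image $W$ of the differential at $\zeta$ has dimension $N-2$, and let $\bar\gamma$ be the image of $\gamma$ in the plane $L/W$. Suppose that $\bar\gamma$ does not vanish on a compact interval $I\subset(0,\infty)$, and that $\det(\bar\gamma,\bar\gamma')$ has opposite signs at the ends of $I$. Then the $r$-class mixture has a nonempty open set of non-identifiable parameters.
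\end{lemma}

\begin{proof}
The polar angle of $\bar\gamma$ is analytic on $I$, and its derivative changes sign. Near a strict local extremum, we find $s_1\neq s_2$ at which the angles agree and the derivative is nonzero. Thus $w_1\bar\gamma(s_1)=w_2\bar\gamma(s_2)$ for some $w_1,w_2>0$.

Write $\psi^-$ for the $(r-1)$-class map, and $\gamma_{\zeta'}$ for the curve of a parameter $\zeta'$. Define
\[
G_\epsilon(\eta,s,w)=\frac{\psi^-(\zeta+\epsilon\eta)-\psi^-(\zeta)}{\epsilon}+w\,\gamma_{\zeta+\epsilon\eta}(s).
\]
For $\epsilon>0$, this is the $r$-class map in different affine coordinates, where the last class has rate $s$ and weight $\epsilon w$. It extends analytically to $\epsilon=0$, with
\[
G_0(\eta,s,w)=d\psi^-_\zeta(\eta)+w\gamma(s).
\]
For suitable $\eta_1,\eta_2$, the two points $(\eta_i,s_i,w_i)$ have the same image under $G_0$, and $dG_0$ is invertible at both. By the implicit function theorem, the same holds for $G_\epsilon$ at two nearby points when $\epsilon>0$ is small. These are two points of $\Theta_T$ with the same image and different multisets of rates. Since $\psi$ is a local diffeomorphism at both, every parameter sufficiently near either one is non-identifiable.
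\end{proof}

To find such an interval, we arrange for exactly two coordinates of $\gamma$ to decay at the same exponential rate. If $m=3$, let $\calG$ be the set of active words. For JC, let $\calG$ be the set of flows, where we identify two flows if they have the same monomial. In either case the $q_g$ with $g\in\calG$ are coordinates on $L$, and they involve disjoint sets of monomials. For JC we write $\lambda_1=\lambda_2=\lambda_3$, and we regard a direction $v$ as having $v_{e1}=v_{e2}=v_{e3}$.

Choose an internal edge $e_*$, with split $A|B$ and $\#A\leq\#B$. Choose a flow $g^A$ that is nonzero exactly on the leaves in $A$ and contains the letter $1$. Choose a flow $g^B$ that is nonzero exactly on the leaves in $B$ and contains the letter $2$. These exist: use pairs of equal letters, together with one triple $1,2,3$ if the size is odd.

\begin{lemma}\label{lem:wall}
There are $t\in\rr^E_{>0}$, $\lambda\in\Lambda$ and a set $\calJ\subset\calG$ of even size with the following properties.
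\begin{enumerate}
\item Each $q_g(\gamma(s))$ has a unique monomial of smallest exponent. We write it as $c_ge^{-s\omega_g}$, with $c_g\neq0$.
\item The $\omega_g$ are distinct, except that $\omega_{g^A}=\omega_{g^B}$.
\item The set $\calJ$ contains $g^A$ and $g^B$, and $\omega_g<\omega_{g'}$ whenever $g\in\calJ$ and $g'\notin\calJ$.
\item For every $\sigma$, the projection of $S(\sigma\ell)$ to the coordinates outside $\calJ$ is injective.
\end{enumerate}
\end{lemma}

\begin{proof}
If $m=3$, choose $\lambda\in\Lambda$ with coordinates algebraically independent over $\qq$. For JC, take any $\lambda\in\Lambda$. The monomial of a labeling $h$ in \eqref{eq:fourier} has exponent $f_h(t)=\sum_et_e\lambda_{h_e}$, and distinct monomials give distinct linear forms in $t$.

The forms occurring in $q_{g^A}$ involve only edges strictly on the $A$ side of $e_*$, and likewise for $B$. Start with a positive $t$ at which these two coordinates have unique smallest forms $f^A$ and $f^B$. Rescale the $A$ side so that $f^A(t)=f^B(t)$. Then lengthen $e_*$ until
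\begin{equation}\label{eq:long}
t_{e_*}\min_{a\neq0}\lambda_a>2f^A(t).
\end{equation}
Finally, move $t$ slightly to a general point of the hyperplane $f^A=f^B$. Write $\omega=f^A(t)=f^B(t)$.

Two distinct forms $f_h,f_{h'}$ occurring in \eqref{eq:fourier} now agree at $t$ only if $f_h-f_{h'}=c(f^A-f^B)$ for some $c\neq0$. We claim that $c=\pm1$. For JC this is clear, since all coefficients of both differences lie in $\{0,\pm\lambda_1\}$. If $m=3$, the pendant edges show that $c\lambda_1$ and $c\lambda_2$ are each a difference of two of the numbers $0,\lambda_1,\lambda_2,\lambda_3$. Call these differences $\delta_1$ and $\delta_2$. By algebraic independence, $\lambda_2\delta_1=\lambda_1\delta_2$ is a polynomial identity. So $\delta_1=\pm\lambda_1$, which proves the claim.

After exchanging $h$ and $h'$ if necessary, $c=1$. Comparing pendant edges shows that $h'$ vanishes at the leaves in $A$ and that $h$ vanishes at the leaves in $B$. So $h$ is supported on the $A$ side and $h'$ on the $B$ side. It follows that $f_h=f^A$ and $f_{h'}=f^B$. This proves (1) and (2).

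Consider the word $g^A+g^B$. Its terms with $h_{e_*}=0$ sum to $q_{g^A}q_{g^B}$, so its smallest exponent is $2\omega$ by \eqref{eq:long}. Let $\calJ$ consist of all $g$ with $\omega_g\leq\omega$, together with the word of next smallest exponent if this is needed to make $\#\calJ$ even. Then (3) holds, and $\omega_g\leq2\omega$ for all $g\in\calJ$.

For (4), suppose that $cP(\sigma\ell)-\partial_vP(\sigma\ell)$ vanishes outside $\calJ$, where $v\in U$. Consider a flow $g$ with two or three nonzero letters, at least one in $A$ and one in $B$. Its coordinate is a single monomial with $g_{e_*}\neq0$. So $g\notin\calJ$ by \eqref{eq:long}, and
\begin{equation}\label{eq:cross}
c+\sum_{e:\,g_e\neq0}v_{eg_e}=0 .
\end{equation}
Take distinct leaves $j,j'\in A$ and a leaf $j''\in B$, with median $o$. Let $\alpha(a)$ and $\alpha'(a)$ be the sums of $v_{ea}$ along the paths from $o$ to $j$ and to $j'$. Equation \eqref{eq:cross} for the pairs $\{j,j''\}$ and $\{j',j''\}$ gives $\alpha=\alpha'$. Comparing a triple with a pair gives $\alpha(a)+\alpha(a')=\alpha(a'')$ for every ordering $a,a',a''$ of the nonzero letters. Hence $\alpha=0$. As $j$ and $j'$ vary, this shows that $v$ vanishes on the $A$ side. The same holds on the $B$ side, and then $v_{e_*a}=-c$ for $a=1,2,3$.

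It remains to show that $c=0$. If $m=3$, write $v=\delta t\otimes\lambda+t\otimes\delta\lambda$. An edge on which $v$ vanishes shows that $\delta\lambda$ is a multiple of $\lambda$. So $(c,c,c)$ is a multiple of $\lambda$, and $c=0$. For JC we have $\#B\geq3$. Let $g'$ be a flow that is nonzero on exactly two leaves, both in $B$. Then $g^A+g^B$ and $g^A+g'$ are distinct elements of $\calG$ with exponents greater than $\omega$. At least one of them is outside $\calJ$ and so satisfies \eqref{eq:cross}. Neither uses $e_*$, so $c=0$.
\end{proof}

\begin{prop}\label{prop:boundary}
For the frames considered in this section, if $D=N$ then $\Theta_T$ contains a nonempty open set of non-identifiable parameters.
\end{prop}

\begin{proof}
Take $t,\lambda,\calJ$ from Lemma \ref{lem:wall}. We may ignore the normalizations of $t$ and $\lambda$, since restoring them only rescales the rates. Write $\#\calJ=2k$ and $\omega=\omega_{g^A}$. Property (4) gives $N-2k\geq b$, so $k\leq r-1$. Fix a leaf $j\in A$ with $g^A_j=1$, and let $\mathbf e_j\in\rr^E$ be the unit vector of its pendant edge.

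\emph{Step 1: for large $\sigma$, the curve $\gamma$ spans $L/S(\sigma\ell)$.}
The coordinates of $\gamma$ other than $q_{g^B}$ have distinct smallest exponents, so they are independent functions. Hence, up to scale, at most one nonzero form $y=\sum y_gq_g$ vanishes on $\gamma$. Suppose there is one. The least $\omega_g$ with $y_g\neq0$ must occur twice, so it equals $\omega$ and $y_{g^A}\neq0$. The direction $v=\mathbf e_j\otimes\lambda$ lies in $U$, and $q_g(\partial_vP)=-\lambda_{g_j}q_g(P)$. Since $g^B_j=0$,
\[
y\big(\partial_vP(\sigma\ell)\big)=-\lambda_1y_{g^A}c_{g^A}e^{-\sigma\omega}(1+o(1))\qquad(\sigma\to\infty).
\]
So $y$ does not vanish on $S(\sigma\ell)$ for large $\sigma$. Fix such a $\sigma>0$.

\emph{Step 2: a determinant that changes sign.}
For small $\tau$, replace $t$ by $t+\tau\mathbf e_j$. Denote the resulting objects by $\ell_\tau$, $\gamma_\tau$ and $\omega_g(\tau)$, and choose a basis of the resulting space $S_\tau=S(\sigma\ell_\tau)$ that is continuous in $\tau$. The leading monomials do not change, and
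\[
\omega_{g^A}(\tau)-\omega_{g^B}(\tau)=\lambda_1\tau .
\]
For $s=(s_1,\dots,s_{r-1})$, form the $N\times N$ matrix with rows indexed by $\calG$ whose columns are the basis of $S_\tau$ and the vectors $\gamma_\tau(s_i),\gamma_\tau'(s_i)$. We use the following minors of this matrix.
\begin{itemize}
\item $\Delta(\tau,s)$ is its determinant.
\item $\Delta_i(\tau,s)$, for $i\leq k$, omits the row $g^B$ and the column $\gamma_\tau'(s_i)$.
\item $C(\tau)$ omits the rows in $\calJ$ and the $2k$ columns belonging to $s_1,\dots,s_k$.
\end{itemize}
By Step 1 and Lemma \ref{lem:curve}, we have $\Delta(0,s)\neq0$ for almost every $s$. By properties (2) and (4), the same lemma applies to the coordinates outside $\calJ$, and gives $C(0)\neq0$ for almost every $s$. Fix a positive $s$ with distinct entries that satisfies both conditions, and put
\[
s(x)=(s_1+x,\dots,s_k+x,s_{k+1},\dots,s_{r-1}).
\]

As $x\to\infty$, the entries of row $g$ in the two columns belonging to $s_i+x$ are
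\[
c_ge^{-x\omega_g(\tau)}\Big(e^{-s_i\omega_g(\tau)}+o(1),\ \ -\omega_g(\tau)e^{-s_i\omega_g(\tau)}+o(1)\Big),
\]
uniformly for small $\tau$. In the Laplace expansion of $\Delta$ along these $2k$ columns, property (3) shows that the row set $\calJ$ has strictly the smallest sum of exponents. Therefore
\begin{equation}\label{eq:limit}
\exp\Big(x\sum_{g\in\calJ}\omega_g(\tau)\Big)\Delta(\tau,s(x))\longrightarrow \pm\, C(\tau)V(\tau)\prod_{g\in\calJ}c_g .
\end{equation}
Here the sign is fixed, and $V(\tau)$ is the determinant with rows $g\in\calJ$ and entries $e^{-s_i\omega_g(\tau)}$ and $-\omega_g(\tau)e^{-s_i\omega_g(\tau)}$ for $i\leq k$.

By Rolle's theorem, a nontrivial combination of $l$ real exponentials with distinct exponents has at most $l-1$ real zeros, counted with multiplicity. So $V$ is nonzero whenever the exponents are distinct. It is alternating in the exponents, so its sign is determined by their order and is reversed by a transposition. Hence $V(\tau)$ changes sign at $\tau=0$.

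The same expansion applies to $\Delta_i$, with $\calJ\setminus\{g^B\}$ in place of $\calJ$. The remaining exponents are distinct even at $\tau=0$, so the corresponding limit is nonzero there. By uniformity, there is an $x_0>0$ such that
\begin{equation}\label{eq:nobase}
\Delta_i(\tau,s(x))\neq0\quad\text{for all } i\leq k,\ x\geq x_0\text{ and small }\tau .
\end{equation}
The analytic function $x\mapsto\Delta(0,s(x))$ is nonzero at $x=0$. So we can increase $x_0$ to ensure that $\Delta(0,s(x_0))\neq0$.

For small $\tau$, the sign of $\Delta(\tau,s(x_0))$ is constant, while the limit \eqref{eq:limit} changes sign with $\tau$. Fix a small $\tau\neq0$ for which the two signs differ. Then $\Delta(\tau,s(x))$ changes sign at some $x_1>x_0$.

\emph{Step 3: the fold.}
Let the first $k$ rates vary in a small box about $s(x_1)$, and keep the other rates fixed. By \eqref{eq:nobase}, we can choose the box so that no $\Delta_i$ vanishes on it. The determinant $\Delta$ takes both signs in the box. Join two points of opposite sign by changing one coordinate at a time. After perturbing the two points, $\Delta$ is nonzero at every corner of this path. So $\Delta$ has opposite signs at the ends of one segment. Along this segment one rate, say the $i$th, runs over an interval $I$, and the others have fixed values $\tilde s_l$.

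The space
\[
W_0=S_\tau+\langle\gamma_\tau(\tilde s_l),\ \gamma_\tau'(\tilde s_l):l\neq i\rangle
\]
has dimension $N-2$. The image $\bar\gamma$ of $\gamma_\tau$ modulo $W_0$ does not vanish on $I$, because $\Delta_i\neq0$. Moreover, $\det(\bar\gamma,\bar\gamma')$ is a nonzero constant multiple of $\Delta$, so it has opposite signs at the ends of $I$. Both properties persist under small perturbations of $W_0$.

Consider the $(r-1)$-class mixture with edge lengths $t+\tau\mathbf e_j$ that gives weight $1$ to the rate $\sigma$ and weight $\epsilon$ to each rate $\tilde s_l$ with $l\neq i$. By \eqref{eq:H}, the image of its differential has dimension $N-2$ for small $\epsilon>0$, and tends to $W_0$ as $\epsilon\to0$. So Lemma \ref{lem:fold} applies.
\end{proof}

We can now assemble the results for the five models.

\begin{proof}[Proof of Theorem \ref{thm:five}]
The inequality $r\leq r^*$ is equivalent to $D<N$. Take the JC, K2P or K3P frame, or any frame of SSM or GTR outside the null sets of Lemmas \ref{lem:N} and \ref{lem:twopoint}. By Theorem \ref{thm:general} and Proposition \ref{prop:boundary}, the non-identifiable parameters in this frame have measure zero if $D<N$ and positive measure if $D\geq N$. This proves the theorem for the first three models.

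For SSM and GTR we must also rule out competitors from other frames. We use an observation from \cite[Section 2.4]{AAR}. The one-leaf marginals determine $p$. The marginal on two leaves at distance $\delta$ then determines the matrix
\[
\sum_i\pi_i\exp(\rho_i\delta Q).
\]
This is a strictly increasing function applied to $Q$, so it has the same eigenspaces as $Q$. Almost every $Q$ has four distinct eigenvalues, and in that case every competitor belongs to the frame of $Q$.

On the set of such $Q$, the frame and $\lambda$ are local analytic coordinates. The non-identifiable set is measurable, since it is a projection of a $\sigma$-compact set. The theorem now follows from the result for each frame and Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ceiling}]
The minors of $d\Psi$ are polynomials in $\pi$ and $e^{-\boldsymbol\xi}$. By Corollary \ref{cor:dense}, the differential $d\Psi$ attains its maximal rank at $(\pi,z(\theta))$ for almost every $\theta$. That rank is at most $N$, while the domain of $\Psi$ has dimension $rd>N$. So the fiber of $\Psi$ through this point has positive dimension. Nearby points of the fiber have positive weights and positive transition matrices. By Lemma \ref{lem:single}, they give infinitely many different unconstrained mixtures. The uniqueness of the rate mixture is Theorem \ref{thm:five}.
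\end{proof}

\end{document}
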